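\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\bbe}{\bm{\beta}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bX}{\bm{X}}
\newcommand{\si}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}

\begin{document}
\title{Posterior Robustness by Sorting the Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamura (2023) showed that a Bayesian linear regression with log-Pareto errors rejects outliers even if the prior of the coefficients has polynomial tails and the prior of the scale has no negative moments.
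We give a much shorter proof, which starts from first principles.
Sorting the residuals by size yields one bound that is valid on the whole parameter space, and dominated convergence finishes the argument.
The same proof allows the outliers to outnumber the other observations by one, which is best possible.

\par\vspace{4mm}
\noindent
{\it Key words and phrases:\ dominated convergence, linear regression, log-Pareto distribution, outlier, posterior robustness.}
\end{abstract}

\section{Introduction}
\label{sec:introduction}
A posterior distribution is called robust if observations that move infinitely far from the rest of the sample eventually have no influence on it (O'Hagan, 1979).
Desgagn\'{e} (2015) obtained this property for the location-scale model by using log-regularly varying errors, and Gagnon et al.\ (2020) and Hamura et al.\ (2022) obtained it for linear regression.
In each case the limit of the likelihood is easy to find.
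The difficulty lies in the normalizing constant.

Two papers have set out to simplify this step.
Hamura (2023) treats heavy-tailed priors.
His proof splits the integral in two, covers the harder part by sets on which few residuals are small, and compares rates of growth and decay on each set.
It depends on a covering lemma with a long proof and on a product inequality quoted from Hamura et al.\ (2022).
Gagnon (2025) avoids such coverings by restricting the prior: the coefficients must have exponentially decaying tails and the scale must have negative moments.
His argument therefore does not give Hamura's theorem.

Here we prove that theorem for its full class of priors without splitting the integral.
As usual, the likelihood is divided by one small number for each outlier.
The idea is to set these divisors against the {\it largest residuals}, whether or not those belong to the outliers.
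There are enough large residuals at every value of the coefficients, so a single bound holds everywhere.
The covering lemma and the product inequality are both replaced by the fact that an orthogonal projection does not increase length.

Section \ref{sec:model} fixes the notation.
Section \ref{sec:conditions} states the theorem and relates it to earlier results.
The proof is in Section \ref{sec:proof}, apart from a few lines of linear algebra in the Appendix.
The Supplementary Materials, which the proof does not use, discuss the sharpness of the conditions.

\section{The Model}
\label{sec:model}
Let $f$ be a probability density on $\R$ and put $f_\si(t) = f(t/\si)/\si$.
Given $\bbe \in \R^p$ and $\si > 0$, the responses $y_1, \dots, y_n$ are independent with densities $f_\si(y_i - \bx_i^\top \bbe)$.
The prior density is $\pi(\bbe, \si) = \pi(\si) p(\bbe | \si)$.

We use the standard description of outliers, in which $y_i = a_i + b_i \om$ for fixed real $a_i, b_i$ and $\om \to \infty$.
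The outliers are indexed by $\Lc = \{ i \mid b_i \neq 0 \}$ and the other observations by $\Kc = \{1, \dots, n\} \setminus \Lc$; both sets are nonempty.
We write $p(\bbe, \si | \by)$ for the posterior density given all the data and $p(\bbe, \si | \by_\Kc)$ for that given $(y_i)_{i \in \Kc}$.
Robustness is the pointwise convergence of the former to the latter.

As in Hamura (2023), we adjoin $p$ pseudo-observations to represent the prior.
For $k = 1, \dots, p$, let $\bx_{-k}$ be the $k$th unit vector and let $y_{-k} = a_{-k} = b_{-k} = 0$.
There are then $n + p$ residuals
\[
r_j = y_j - \bx_j^\top \bbe, \qquad j \in J = \{-p, \dots, -1\} \cup \{1, \dots, n\},
\]
and $r_{-k} = -\beta_k$.
For $T \subset J$, the matrix with rows $\bx_j^\top$, $j \in T$, is denoted by $\bX_T$, and the corresponding vectors by $\ba_T, \bb_T, \by_T, \br_T$.
Throughout, the data are in general position in the following sense.
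\begin{itemize}
\item[(A1)] If $|T| = p$, then $\bX_T$ is invertible.
\item[(A2)] If $|T| = p + 1$, then $\ba_T$ and $\bb_T$ do not both lie in the column space of $\bX_T$.
\end{itemize}
Hamura (2023) expresses general position by calling the explanatory variables continuous.
What his proof uses are conditions (i)--(iii) of his Lemma 4.1, for the same $n + p$ points.
Of these, (i) is (A1), (ii) implies (A2), and (iii) is not needed here.
See also Section \ref{sec:position}.

\section{Conditions for Posterior Robustness}
\label{sec:conditions}
Fix $\ga > 0$ and take the log-Pareto error density
\[
f(t) = \frac{\ga/2}{(1 + |t|)\, \ell(t)^{1+\ga}}, \qquad \text{where} \quad \ell(t) = 1 + \log(1 + |t|).
\]

\begin{thm}
\label{thm:main}
Let the prior satisfy
\begin{gather}
\int_0^\infty (1 + \si^\rho) \pi(\si)\, d\si < \infty, \label{eq:moment} \\
p(\bbe | \si) \le M \prod_{k=1}^p \frac{1}{\si (1 + |\beta_k|/\si)^{1+\nu}} \quad \text{for all } (\bbe, \si), \label{eq:prior}
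\end{gather}
with constants $\rho, \nu, M > 0$, and let $|\Kc| \ge |\Lc| - 1$.
Then $p(\bbe, \si | \by_\Kc)$ is proper, so is $p(\bbe, \si | \by)$ for large $\om$, and
\[
\lim_{\om \to \infty} p(\bbe, \si | \by) = p(\bbe, \si | \by_\Kc) \quad \text{for every } (\bbe, \si) \in \R^p \times (0, \infty).
\]
\end{thm}

This contains Theorem 3.1 of Hamura (2023), which has the same error density and the same priors but requires $|\Kc| \ge |\Lc| + p$.
The priors include those under which $\bbe/\si$ is independent of $\si$ and has a normal or Student's $t$ distribution.
Near $\si = 0$, nothing beyond integrability is asked of $\pi(\si)$.
The bound $|\Kc| \ge |\Lc| - 1$ cannot be lowered (Section \ref{sec:number}).

Other results apply to different classes of priors.
Gagnon et al.\ (2020) need $|\Kc| \ge |\Lc| + 2p - 1$ and a prior bounded by a multiple of $\max\{1, 1/\si\}$, possibly improper.
Hamura et al.\ (2022) need $|\Kc| \ge |\Lc| + p$ and negative moments of $\si$.
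For log-Pareto tails, Gagnon (2025) needs $|\Kc| \ge |\Lc|$, and his light-tailed priors make general position unnecessary.
Hamura et al.\ (2024) place no bound on $|\Lc|$, but work with a mixture model whose outlier component is free of $(\bbe, \si)$.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}
We need one fact about the residuals.

\begin{lem}
\label{lem:residuals}
Let $|\Kc| \ge |\Lc| - 1$.
There is $\de > 0$ such that, for all large $\om$, the following hold at every $\bbe \in \R^p$:
\begin{itemize}
\item[{\rm (i)}] at most $p$ of the numbers $|r_j|$, $j \in J$, are less than $\de$;
\item[{\rm (ii)}] at least $|\Lc|$ of them are greater than or equal to $\de \om$.
\end{itemize}
\end{lem}

Part (i) is the covering lemma of Gagnon et al.\ (2020) and Hamura (2023).
Part (ii) is related to the estimates for large residuals in Hamura et al.\ (2022, 2024), but involves no condition on $\bbe$.
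The Appendix derives both parts from one inequality.

Two further devices below are borrowed: the change of variables from $\bbe$ to $p$ residuals (Gagnon et al., 2020; Hamura, 2023) and the submultiplicativity of $\ell$ (Hamura et al., 2022).
We also use dominated convergence in the form given by Pratt (1960): if $0 \le h_\om \le G_\om$, if $h_\om \to h$ and $G_\om \to G$ pointwise, and if $\int G_\om \to \int G < \infty$, then $\int h_\om \to \int h < \infty$.
This is Fatou's lemma applied to $h_\om$ and to $G_\om - h_\om$.

\bigskip

\noindent
{\bf Proof of Theorem \ref{thm:main}.} \ \
Let $\om$ be large, and let $C$ denote constants that do not depend on $(\bbe, \si, \om)$.
The two posterior densities are proportional to
\[
h = \pi(\bbe, \si) \prod_{i \in \Kc} f_\si(r_i) \qquad \text{and} \qquad h_\om = h \prod_{i \in \Lc} \frac{f_\si(r_i)}{f(y_i)}.
\]
The formula
\begin{equation}
f_\si(t) = \frac{\ga/2}{(\si + |t|)\, \ell(t/\si)^{1+\ga}} \label{eq:f}
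\end{equation}
shows that $h_\om \to h$ pointwise.
As $\int h > 0$, it remains to prove that $\int h_\om \to \int h < \infty$.

Put $q(\bbe, \si) = p(\bbe | \si) / \prod_{k=1}^p f_\si(\beta_k)$, so that all $n + p$ residuals enter in the same way:
\begin{equation}
h_\om = \pi(\si)\, q(\bbe, \si)\, \frac{\prod_{j \in J} f_\si(r_j)}{\prod_{i \in \Lc} f(y_i)}. \label{eq:h}
\end{equation}
By (\ref{eq:prior}), $q \le C \prod_k \{ \ell(\beta_k/\si)^{1+\ga} (1 + |\beta_k|/\si)^{-\nu} \}$.
Hence $q$ is bounded, and $q \to 0$ as $\|\bbe\| \to \infty$ with $\si$ fixed.

Now sort the residuals by absolute value into the $p$ smallest, the $|\Kc|$ middle ones and the $|\Lc|$ largest, breaking ties arbitrarily.
A middle residual has $|r_j| \ge \de$ by Lemma \ref{lem:residuals}, so $f_\si(r_j) \le \ga/(2\de)$ by (\ref{eq:f}).
Each of the largest has $|r_j| \ge \de\om \ge 1$, so that for any $i \in \Lc$,
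\begin{equation}
f_\si(r_j) \le f_\si(\de\om) \le 2\, \ell(\si)^{1+\ga} f(\de\om) \le C\, \ell(\si)^{1+\ga} f(y_i). \label{eq:large}
\end{equation}
The second inequality uses (\ref{eq:f}) and $\ell(t) \le \ell(\si)\ell(t/\si)$, which follows from $1 + |t| \le (1 + \si)(1 + |t|/\si)$.
The third uses $f(\de\om)/f(y_i) \to |b_i|/\de$.
Thus the largest residuals cancel the denominator of (\ref{eq:h}), and only the $p$ smallest are left.
Summing over their possible index sets, we obtain, for all $(\bbe, \si)$,
\begin{equation}
h_\om \le G_\om := C \sum_{S \subset J,\ |S| = p} g_{S,\om}, \qquad g_{S,\om} = w(\si)\, q(\bbe, \si) \prod_{j \in S} f_\si(r_j), \label{eq:bound}
\end{equation}
where $w(\si) = \pi(\si) \ell(\si)^{|\Lc|(1+\ga)}$ is integrable by (\ref{eq:moment}).

By (A1) we may substitute $\bz = \br_S/\si$ for $\bbe$, which gives
\[
\int g_{S,\om}\, d(\bbe, \si) = \frac{1}{|\det \bX_S|} \int q\big( \bX_S^{-1}(\by_S - \si\bz), \si \big)\, w(\si) \prod_{j \in S} f(z_j)\, d(\bz, \si).
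\]
This is finite because $q$ is bounded.
If $S$ contains no outlier, $g_{S,\om}$ does not depend on $\om$.
If $S$ contains an outlier, then $g_{S,\om} \to 0$ pointwise; moreover $\|\by_S\| \to \infty$, so the factor $q$ on the right tends to zero at each $(\bz, \si)$, and $\int g_{S,\om} \to 0$ by dominated convergence.
Therefore $G_\om$ has a pointwise limit $G$ with $\int G_\om \to \int G < \infty$, and (\ref{eq:bound}) yields $\int h_\om \to \int h < \infty$.
\hfill$\Box$

\section{Appendix. Proof of Lemma \ref{lem:residuals}}
\noindent
{\bf Proof of Lemma \ref{lem:residuals}.} \ \
For $T \subset J$, let $\bP_T$ project orthogonally onto the orthogonal complement of the column space of $\bX_T$.
Then
\begin{equation}
\|\br_T\| \ge \|\bP_T \br_T\| = \|\bP_T \ba_T + \om \bP_T \bb_T\|, \label{eq:projection}
\end{equation}
and the right-hand side is free of $\bbe$.

If $|T| = p + 1$, then by (A2) the right-hand side is a positive constant or tends to infinity.

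If $|T| = |\Kc| + p + 1$, then $T$ omits only $|\Lc| - 1$ indices.
It therefore contains an outlier, and also at least $|\Kc| + p - (|\Lc| - 1) \ge p$ indices with $b_j = 0$.
Were $\bb_T = \bX_T \bu$, these indices would force $\bu = \bm{0}$ by (A1), although $\bb_T \neq \bm{0}$.
So $\bP_T \bb_T \neq \bm{0}$, and the right-hand side of (\ref{eq:projection}) grows linearly in $\om$.

There are finitely many $T$.
Hence, for some $\de > 0$ and all large $\om$, any $p + 1$ residuals include one with $|r_j| \ge \de$, and any $|\Kc| + p + 1$ residuals include one with $|r_j| \ge \de\om$.
Since $|J| = |\Kc| + p + |\Lc|$, these statements are (i) and (ii).
\hfill$\Box$

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
{\LARGE\bf Supplementary Materials}
\end{center}

\section{The Number of Outliers}
\label{sec:number}
The count in the Appendix resembles the exact-fit arguments used for breakdown points (Rousseeuw and Leroy, 1987).
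It leads to a necessary and sufficient condition.
For $\bu \in \R^p$, let $D(\bu) = \{ j \in J \mid b_j \neq \bx_j^\top \bu \}$.

\begin{prp}
\label{prp:sharp}
Assume {\rm (A1)} and {\rm (A2)}, with no restriction on $|\Lc|$.
The conclusion of Theorem \ref{thm:main} holds for all priors satisfying (\ref{eq:moment}) and (\ref{eq:prior}) if and only if $|D(\bu)| \ge |\Lc|$ for every $\bu \in \R^p$.
\end{prp}

\noindent
{\bf Proof.} \ \
The condition says that $\bP_T \bb_T \neq \bm{0}$ whenever $|T| = |\Kc| + p + 1$.
This is the only consequence of $|\Kc| \ge |\Lc| - 1$ that was used, so it is sufficient.

Conversely, let $|D(\bu)| \le |\Lc| - 1$.
Take $\pi(\si) = e^{-\si}$ and $\nu = 1/|\Lc|$, and let (\ref{eq:prior}) hold with equality and $M = (\nu/2)^p$.
Consider the set where $\|\bbe - \om\bu\| \le 1$ and $1 \le \si \le 2$, whose volume does not depend on $\om$.
On this set $r_j = O(\om)$ for $j \in D(\bu)$ and $r_j = O(1)$ for the other $j$.
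With $c$ denoting positive constants, each of the $n + p$ factors of $p(\bbe | \si)$ and of the likelihood is at least $c(1 + |r_j|)^{-1-\nu}$, while $1/f(y_i) \ge c\,\om$ for $i \in \Lc$.
Consequently
\[
\int h_\om \ge c\, \om^{|\Lc| - (|\Lc| - 1)(1 + \nu)} = c\, \om^{1/|\Lc|} \to \infty.
\]
Since $h_\om \to h$, the ratio $h_\om / \int h_\om$ tends to zero everywhere, and robustness fails.
\hfill$\Box$

\bigskip

If $|\Kc| \le |\Lc| - 2$, let $\bu$ be the first unit vector and put $b_i = \bx_i^\top \bu$ for $i \in \Lc$.
By (A1), these $b_i$ are nonzero and (A2) holds for almost all $(a_1, \dots, a_n)$.
But $D(\bu) \subset \Kc \cup \{-1\}$ has fewer than $|\Lc|$ elements.
So the bound in Theorem \ref{thm:main} is optimal for every design satisfying (A1).

In the other direction, condition (iii) in Lemma 4.1 of Hamura (2023) asks that $(\bX_T, \bb_T)$ be invertible whenever $|T| = p + 1$ and $T$ meets $\Lc$.
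Every set of $|\Kc| + p + 1$ indices contains such a $T$.
Under that additional condition, Proposition \ref{prp:sharp} thus gives robustness for any number of outliers.

\section{General Position}
\label{sec:position}
One may also read ``continuous explanatory variables'' as saying that $(\bx_1, \dots, \bx_n)$ is drawn from a density, the $a_i$ and $b_i$ being arbitrary constants.
Then (A1) holds almost surely.
So does (A2), for every $T$ that contains an index $i$ with $(a_i, b_i) \neq (0, 0)$.
Indeed, $\det(\bX_T, \ba_T)$ and $\det(\bX_T, \bb_T)$ are polynomials in the explanatory variables, and they equal $\pm a_i$ and $\pm b_i$ when $\bx_i = \bm{0}$ and the other rows of $\bX_T$ are the $p$ unit vectors.

Under this reading, the one case left out is that $y_i = 0$ exactly for some $i \in \Kc$.
The limiting posterior may then fail to exist.
For example, take equality in (\ref{eq:prior}) and $\pi(\si) \propto \si^{-1/2} e^{-\si}$.
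The set $\|\bbe\| \le \si \le 1$ contributes to $\int h$ at least a positive multiple of $\int_0^1 \si^{-3/2} \ell(1/\si)^{-|\Kc|(1+\ga)} d\si = \infty$.
Whenever the limiting posterior does exist, the theorem remains true.

\begin{prp}
If $p(\bbe, \si | \by_\Kc)$ is proper, then Theorem \ref{thm:main} needs {\rm (A2)} only for the sets $T$ that meet $\Lc$.
\end{prp}

\noindent
{\bf Proof.} \ \
Let $B$ be the set of $\bbe$ such that $|r_j| < 1$ for at least $p$ indices $j \in J \setminus \Lc$.
It does not depend on $\om$, and it is bounded by (A1).
We may take $\de < \min\{1, \min_{i \in \Lc} |b_i|\}$.
For $\bbe \notin B$, any $p + 1$ residuals indexed by $J \setminus \Lc$ include one with $|r_j| \ge \de$.
Hence Lemma \ref{lem:residuals} holds off $B$, and Section \ref{sec:proof} gives the convergence of the integral of $h_\om$ over $\bbe \notin B$.

On $B$, we have $|r_i| \ge \de\om$ for all $i \in \Lc$ once $\om$ is large, so $h_\om \le C \ell(\si)^{|\Lc|(1+\ga)} h$ by (\ref{eq:large}).
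This bound is at most $Ch$ for $\si \le 1$ and at most $C(1 + \si^\rho)\pi(\bbe, \si)$ for $\si > 1$.
It is therefore integrable, and dominated convergence applies on $B$ as well.
\hfill$\Box$

\end{document}
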